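\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\CC}{\mathcal C}
\newcommand{\ex}{\tau_{\mathrm{ex}}}

\title{Dynkin ghost games with consolation need not have an equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a two-player preemption game with uncertain competition may have no Nash equilibrium in randomised stopping times when the payoffs are asymmetric and one player is consoled. In our example the horizon is finite, the payoffs are bounded and continuous, and the consolation is an arbitrarily small fraction of the reward. The state consists of time and a degenerate real-valued continuous Markov process. There is no equilibrium for any pair of priors in $(0,1)^2$ and any tie-breaking rule, even if the players observe additional public Brownian motions, because an equilibrium would give a strong solution of Tsirelson's equation. For time-homogeneous payoffs and an absorbed one-dimensional Brownian motion, we show that equilibrium values can be non-unique on an open set of initial states and priors.
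\end{abstract}

\section{Introduction}

In a Dynkin ghost game two players compete to stop first, and neither knows whether the other exists. As long as nobody stops, each player grows more confident of being alone. De Angelis and Ekstr\"om \cite{DE} found an explicit equilibrium for players with a common reward. Ekstr\"om and Wang \cite{EW} added two features that investment models require: \textbf{asymmetric} rewards, and a \textbf{consolation} option for a player who is forestalled. They proved a verification theorem and treated several special cases. They ended by asking for a variational problem that determines a unique pair of value functions in general, and they left existence and uniqueness open \cite[Remark~5.3]{EW}.

We show that both properties can fail.

Our main result concerns \textbf{existence}. We construct one game which has no Nash equilibrium for any priors $p_1,p_2\in(0,1)$. Only one player is consoled, and the consolation payoff is an arbitrarily small fraction of the reward. All payoffs and single-player values are bounded and continuous. The game departs from the setting of \cite{EW} in its state process, which is a pair $(t,S_t)$ with $S$ real-valued. The process $S$ is built for the purpose and is not a regular diffusion.

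The usual reason why a preemption game lacks an equilibrium is that a player wants to stop just before the opponent. This happens in \cite[Section~5]{DE} when exactly one prior is zero, and it is cured by letting that player win ties. Our example survives every tie-breaking rule. Optimal play forces the beliefs to encode a sign, and to reverse it at random on a sequence of dates that accumulate from the right. The resulting recursion has no solution adapted to the noise.

Our second result concerns \textbf{uniqueness}, and it lies within the setting of \cite{EW}. For an absorbed Brownian motion and piecewise linear payoffs, we find two equilibria with different values for both players, on an open set of initial states and priors.

\subsection{Literature review}

Preemption under incomplete information is studied in \cite{LP} and \cite{BM}. The closest works to ours are \cite{DE} and \cite{EW}, where equilibria are guessed and then verified. Christensen and Oli\'u \cite{CO} construct equilibria for symmetric preemption games with known competitors. General existence results are available for two neighbouring classes of games. Two-player Dynkin games with complete information have approximate equilibria \cite{LS}, and zero-sum Dynkin games with ordered payoffs have saddle points under very general information structures \cite{DMP}. For static games, Simon and Zame \cite{SZ} restore existence by making the tie-breaking rule part of the solution. That device does not help in our game.

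The final step of our proof is Tsirelson's argument \cite{T}, in the discrete form studied by Yor \cite{Y}. The idea of excluding equilibria by forcing a parity relation with no measurable solution appears, for Bayesian games, in \cite{S} and \cite{H}. In \cite{HRR}, subgame-perfect equilibria fail to exist for lack of a public signal. The work here lies in forcing such a relation when there are two players, each of whom acts once and has one bit of private information.

\subsection{Preview}

Section~\ref{sec:form} describes the game, and Section~\ref{sec:nec} gives martingale conditions that every equilibrium satisfies. In Section~\ref{sec:aux} we compute the values of some auxiliary games. The central one is a race in which a player gains from a higher probability of competition (Proposition~\ref{prop:race}). Section~\ref{sec:none} combines these games to prove non-existence (Theorem~\ref{thm:none}). Section~\ref{sec:many} treats non-uniqueness (Theorem~\ref{thm:many}).

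\section{Problem formulation}\label{sec:form}

Let $X$ be a continuous strong Markov process on a Borel set $\I\subseteq\R^d$, and let $r\ge0$. Player~$i$ has a bounded reward function $g_i$ and a consolation function $h_i$, with $0\le h_i\le g_i$. Write $V^f(x)=\sup_\tau\E_x[e^{-r\tau}f(X_\tau)]$ and
\[
G^i_t=e^{-rt}g_i(X_t),\qquad h^i_t=e^{-rt}h_i(X_t),\qquad H^i_t=e^{-rt}V^{h_i}(X_t).
\]
Player~$i$ receives $G^i$ on stopping first and $H^i$ on being forestalled, and nothing if nobody stops. Note that $H^i$ is the Snell envelope of $h^i$. Throughout, $j=3-i$.

Player~$i$ has a competitor with probability $p_i\in(0,1)$, independently of everything else. A strategy is a non-decreasing, right-continuous, adapted process $\Gamma^i$ with values in $[0,1]$ and $\Gamma^i_{0-}=0$. The player stops when $\Gamma^i$ exceeds a private uniform random variable. We describe the strategy by
\[
Z^i_t=\frac{1-p_j\Gamma^i_t}{1-p_j}.
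\]
This process is non-increasing, starts from $1/(1-p_j)$, and equals $1$ when $\Gamma^i=1$. In terms of the adjusted beliefs of \cite{DE,EW}, we have $Z^i=1/(1-\Pi^j)$. Using the strategy amounts to drawing $\ell$ uniformly from $(1,Z^i_{0-})$ and stopping at
\[
\tau^i_\ell=\inf\{t\ge0:Z^i_t<\ell\}.
\]

A \emph{tie-breaking rule} is a pair of optional processes $\rho^1,\rho^2\ge0$ with sum $1$. If both players stop at $t$, then Player~$i$ counts as first with probability $\rho^i_t$. The rule in \cite{EW} is $\rho^2=1$, and the rule in \cite{DE} is $\rho^2=1/2$. Put
\[
D^i_t=\int_{[0,t]}H^i_s\,d(-Z^j_s),\qquad Y^i_t=Z^j_tG^i_t+D^i_t,\qquad
\hat Y^i_t=\rho^i_tY^i_{t-}+(1-\rho^i_t)Y^i_t .
\]
Conditioning on the observations, as in \cite[Proposition~2.6]{EW}, shows that a stopping time $\tau$ earns Player~$i$ the amount $(1-p_i)\E[\hat Y^i_\tau]$. Hence the expected payoff is
\begin{equation}\label{eq:J}
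J_i(\Gamma^1,\Gamma^2)=\frac{1-p_i}{Z^i_{0-}-1}\int_1^{Z^i_{0-}}\E\big[\hat Y^i_{\tau^i_\ell}\big]\,d\ell .
\end{equation}

\begin{definition}
A pair $(\Gamma^1,\Gamma^2)$ is a Nash equilibrium if, for $i=1,2$, the strategy $\Gamma^i$ maximises $J_i$ against $\Gamma^j$.
\end{definition}

\section{Necessary conditions for an equilibrium}\label{sec:nec}

In Sections~\ref{sec:nec}--\ref{sec:none}, $\mathbb F=(\F_t)$ is the augmented filtration of a Brownian motion $W$ of any finite dimension. We specify $G^1,G^2,h^2$ directly, as bounded continuous adapted processes that vanish at time $0$ and from some time $T$ on, and we take $h^1=0$. A Markov state is supplied in Section~\ref{sec:markov}. Since nothing is paid after $T$, we may assume that $Z^1_T=Z^2_T=1$.

The next lemma is a converse to the verification argument. It uses the dual martingale of optimal stopping \cite{DK}; see \cite{DPS} for related conditions in zero-sum games.

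\begin{lemma}\label{lem:mart}
In any equilibrium there are continuous uniformly integrable martingales $M^1,M^2$ such that, with $N^i=M^i-D^i$, the following hold almost surely.
\begin{enumerate}
\item[(i)] $M^i_t\ge Y^i_t\vee Y^i_{t-}$ for all $t$. In particular, $N^i\ge Z^jG^i$.
\item[(ii)] For every $\ell$ in a countable dense subset of $(1,Z^i_{0-})$, we have $M^i_\tau=Y^i_\tau\vee Y^i_{\tau-}$ at $\tau=\tau^i_\ell$. In particular, $N^i_\tau\le Z^j_{\tau-}G^i_\tau$.
\item[(iii)] If $Z^1$ and $Z^2$ both jump at $t$, then $N^i_t=Z^j_tG^i_t$ for at least one $i$.
\end{enumerate}
The same holds if the players use a smaller filtration whose martingales are $\mathbb F$-martingales.
\end{lemma}

\begin{proof}
The Snell envelope of the bounded c\`adl\`ag process $Y^i$ is a c\`adl\`ag supermartingale that dominates $Y^i$ and starts from $\sup_\tau\E[Y^i_\tau]$; see \cite{EK}. Let $M^i$ be the martingale in its Doob--Meyer decomposition, with the same initial value. Then $M^i\ge Y^i$. Since $M^i$ is continuous and $Y^i_{0-}=0$, we obtain (i).

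For any stopping time $\tau$ and almost every $u>0$, the process $Y^i$ is almost surely continuous at $\tau+u$. Letting $u\downarrow0$ gives $\sup_\tau\E[\hat Y^i_\tau]=M^i_0$. By \eqref{eq:J}, for almost every $\ell$ we therefore have $\hat Y^i=M^i$ at $\tau^i_\ell$. This gives (ii). A common jump time is of the form $\tau^i_\ell$ for both players. For a player with $\rho^i_t<1$, the equality $\hat Y^i_t=M^i_t$ and (i) force $Y^i_t=M^i_t$, which is (iii).
\end{proof}

We call the levels $\ell$ in (ii) the \emph{units} of Player~$i$, and say that unit $\ell$ stops at $\tau^i_\ell$. The process $Z^i$ is constant on any interval in which no unit stops. When we select a unit depending on the past, we tacitly split the probability space into countably many events.

For stopping times $\sigma\le\tau$ we have
\begin{equation}\label{eq:os}
N^i_\sigma=\E\big[N^i_\tau+D^i_\tau-D^i_\sigma\,\big|\,\F_\sigma\big]\ge\E[N^i_\tau\mid\F_\sigma].
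\end{equation}
We use this in two ways. Together with (i) it gives lower bounds on $N^i$, and no unit stops where $N^i_t>Z^j_{t-}G^i_t$. In particular, nobody stops for a zero reward while a positive one may still come. Upper bounds on $N^i_\sigma$ follow from (ii) by following a unit that has not stopped by time $\sigma$.

\section{Auxiliary games}\label{sec:aux}

A \emph{lottery} on a deterministic interval $[t',t'']$ draws a random variable as a monotone function of the first coordinate of $W_{t''}-W_{t'}$. A \emph{peak} is a stretch on which a reward rises linearly to its \emph{tip} and then falls linearly. Payoffs that are not specified are zero.

The games of this section will be the final parts of a larger game. Each starts at a deterministic time, on an event known at that time, and nothing is paid after it. We fix an equilibrium of the larger game. We write $z=(z_1,z_2)$ for the value of $Z$ at the start of the auxiliary game, and
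\[
U^i=N^i/z_j
\]
for the value of Player~$i$ at that time. All statements hold almost surely on the event that the auxiliary game is played.

\subsection{A threshold game}

For $c,v>0$, the game $\mathsf T_i(c,v)$ has no consolation and consists of three consecutive peaks. The first is for Player~$j$ and has height $1$. The second is for Player~$i$ and has height $v$. The third is for Player~$j$ and has height $c$. We abbreviate $\mathsf T_i(c)=\mathsf T_i(c,1)$.

\begin{lemma}\label{lem:thr}
At the start of $\mathsf T_i(c,v)$ we have $N^j\ge z_i\vee c$, with equality if $z_j>1$. We also have $N^i\ge vy$, with equality if $z_i>1$, where
\[
y=z_j\ \text{ if }z_i<c,\qquad y=1\ \text{ if }z_i>c,\qquad y\in[1,z_j]\ \text{ if }z_i=c .
\]
\end{lemma}

\begin{proof}
Player~$i$ does not stop before the second peak, and Player~$j$ does not stop during it. At its tip $N^i\ge vZ^j$, and stopping later gives strictly less. So all units of Player~$i$ stop by that tip. This proves the claim on $N^i$, with $y$ the conditional mean of $Z^j$ during the second peak.

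The two tips of Player~$j$ are therefore worth $z_i$ and $c$, which proves the claim on $N^j$. If $z_i\ne c$, all units of Player~$j$ stop at the better tip, and this determines $y$.
\end{proof}

\subsection{A race with consolation}

Fix $\zeta\in(1,2)$ and $\lambda\in(0,1/2)$. Let $c$ be uniform on $(0,L)$ and put
\[
B(x)=\lambda\E[(c-x)^+]=\frac{\lambda(L-x)^2}{2L},\qquad x\in[1,\zeta],
\]
where $L>\zeta$ is chosen so that $B((1+\zeta)/2)=\zeta$. Since $-1<B'<0$, we have $B(1)>\zeta>B(\zeta)>1$. Let $x_*\in(1,\zeta)$ be the fixed point of $B$, and fix $\alpha\in(1,B(\zeta))$.

The race has two parameters, $K$ close to $1$ and $\eta>0$ close to $0$. They are so close to these limits that the decreasing function
\[
\chi=(B-\eta)/K
\]
satisfies $\chi(1)>\zeta$ and $\chi(\zeta)>\alpha$. Set $y_*=\chi(x_*)$. The function $m=(\chi-\alpha)/(\chi-1)$ takes values in $(0,1)$ and has a negative derivative. Let $v=-Lm'$ on $[1,\zeta]$, and extend $v$ to a positive continuous function on $[0,L]$ so that
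\[
\E[v(c)]=\alpha,\qquad \E[v(c)1_{\{c>x\}}]=m(x)\quad\text{for }x\in[1,\zeta].
\]
This can be done with $v$ bounded uniformly for $(K,\eta)$ near $(1,0)$.

We run the race on a clock that starts at $-1$. On $[-1,3]$ let $G^1_t=(1-|t-1|)^+$. Let $G^2$ be piecewise linear with the values
\[
0,\quad \lambda,\quad \lambda+1,\quad \lambda+\tfrac12,\quad 0\qquad\text{at}\qquad t=-1,\ 0,\ 1,\ 2,\ 3,
\]
and let $h^2=\lambda\min\{1,G^2/(\lambda+\frac12)\}$. After time $3$ a lottery draws $c$. Then $\mathsf T_1(c,v(c))$ is played, with the rewards of Player~2 multiplied by $\lambda$. Thus $h^2\le2\lambda G^2$ throughout, and $H^2=\lambda$ on $[-1,2]$.

\begin{proposition}\label{prop:race}
Suppose that $z\in(1,\zeta]^2$ and that
\[
\theta:=\frac{\eta}{z_1-Kz_2}\in\Big(\frac{y_*}{z_2},1\Big).
\]
Then the values at the start of the race are $U^1=\theta$ and $U^2=\lambda+\theta$.
\end{proposition}

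\begin{proof}
Put $P=N^1$ and $Q=N^2-\lambda Z^1$. Player~1 does not stop in $[-1,0]\cup[2,3]$. Hence $D^2+\lambda Z^1$ is constant on $[-1,3]$, and $P,Q$ are continuous martingales there. With $x'=Z_3$, Lemma~\ref{lem:thr} gives
\begin{equation}\label{eq:term}
\begin{aligned}
P_3&\ge\alpha+(x_2'-1)m(x_1')=m(x_1')\,x_2'+(1-m(x_1'))\,\chi(x_1'),\\
Q_3&\ge B(x_1')=K\chi(x_1')+\eta .
\end{aligned}
\end{equation}
The first inequality is an equality if $x_1'>1$, and the second if $x_2'>1$. In particular $P,Q>1$. By Lemma~\ref{lem:mart},
\begin{equation}\label{eq:obs}
P_t\ge Z^2_{t-}G^1_t,\qquad Q_t\ge Z^1_{t-}(G^2_t-\lambda),
\end{equation}
with equality when a unit of the player concerned stops. Since $Z^1<2$, Player~2 does not stop in $[-1,0]\cup[2,3]$ either. On $[0,1]$ we have $G^1_t=G^2_t-\lambda=t$. So \eqref{eq:obs} and Lemma~\ref{lem:mart}(iii) exclude common jumps in $(0,1]$. Write $x=Z_{1-}$.

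\emph{Step 1: the players move together on $(0,1)$.} Consider the sets
\[
\CC^1=\{t\in(0,1):P_t=tZ^2_{t-}\},\qquad \CC^2=\{t\in(0,1):Q_t=tZ^1_{t-}\}.
\]
They are optional, closed in $(0,1)$ and bounded away from $0$. The set $\CC^i$ contains the support of $dZ^i$ in $(0,1)$.

Let $\sigma$ be a stopping time, and work on $\{\sigma\in\CC^1\}$. With $\tau=1\wedge\inf\{t\ge\sigma:Z^2_t<Z^2_{\sigma-}\}$ we have
\[
\sigma Z^2_{\sigma-}=\E[P_\tau\mid\F_\sigma]\ge Z^2_{\sigma-}\E[\tau\mid\F_\sigma],
\]
so $\tau=\sigma$. The same argument applies to $Q$. Thus, for every stopping time $\sigma$,
\begin{equation}\label{eq:react}
\sigma\in\CC^i\quad\Longrightarrow\quad Z^j_t<Z^j_{\sigma-}\ \text{ for all }t>\sigma .
\end{equation}
In particular $\sigma\in\CC^j$, and the optional section theorem gives $\CC^1=\CC^2=:\CC$.

Suppose that $Z^j$ jumps at a stopping time $\sigma<1$. Then $\sigma\in\CC$, and by continuity of $P$ and $Q$ the set $\CC^i$ has no points immediately to the right of $\sigma$. By \eqref{eq:react} with the players exchanged, $Z^i$ must then jump at $\sigma$ too, which is excluded. Hence $Z$ is continuous on $[0,1)$. Applying \eqref{eq:react} at the first time that $Z^j=1$ now shows that $Z^1,Z^2>1$ on $[0,1)$.

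\emph{Step 2: we have $\chi(Z^1_1)\ge x_2$, and $Q\ge KP+\eta$ on $[0,1]$.} Suppose that $\chi(Z^1_1)<x_2$. Since $\chi(1)>\zeta$, there is a unit $\ell<Z^1_1$ with $\chi(\ell)<x_2$. If it stops in $(1,2)$, then $P<x_2$ at that time. Otherwise $x_1'\ge\ell$, and \eqref{eq:term} gives $P_3<x_2$. Hence $P_1<x_2$, contrary to \eqref{eq:obs}. Therefore
\begin{equation}\label{eq:chain}
x_2'\le x_2\le\chi(Z^1_1)\le\chi(x_1').
\end{equation}
If $Z^1_1>1$, follow any remaining unit of Player~1 in the same way to get $P_1\le\E[\chi(x_1')\mid\F_1]$. If $Z^1_1=1$, then by Step~1 units stop at time $1$ or arbitrarily shortly before it. In that case $P_1=x_2$, and the same bound holds. By \eqref{eq:term}, $Q_1\ge KP_1+\eta$, and the martingale property extends this to $[0,1]$.

For $t\in\CC$ the inequality reads $t(Z^1_t-KZ^2_t)\ge\eta$. Since $z_1-Kz_2>\eta$ and $Z$ moves only on $\CC$, we obtain
\begin{equation}\label{eq:gap}
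Z^1_{t-}-KZ^2_{t-}\ge\eta,\qquad t\in[0,1].
\end{equation}

\emph{Step 3: on $\{x_2>y_*\}$ we have $P_1=x_2$ and $Q_1=Kx_2+\eta$.} On this event \eqref{eq:gap} gives $x_1>x_*$, while \eqref{eq:chain} gives $Z^1_1<x_*$. So $Z^1$ jumps at time $1$. Hence $Z^2$ does not, and $P_1=x_2$.

On $[1,3]$ we have $Q\ge B(Z^1_1)>Z^1_1$. Therefore Player~2 does not stop in $(1,3]$, and $x_2'=x_2>1$. Then \eqref{eq:term} and \eqref{eq:chain} give $P\ge x_2$ on $[1,3]$, so Player~1 does not stop in $(1,3]$ either. Thus $x_1'=Z^1_1$. Now $P_1=x_2$, \eqref{eq:term} and \eqref{eq:chain} force $\chi(Z^1_1)=x_2$. It follows that $Q_1=B(Z^1_1)=Kx_2+\eta$.

\emph{Step 4: $x_2>y_*$ almost surely.} Let $\tau=1\wedge\inf\{t:Z^2_t\le y_*\}$, and consider the continuous semimartingale
\[
R_t=Q_t/Z^1_{t-}-P_t/Z^2_{t-},\qquad t\in[0,1].
\]
It vanishes on $\CC$. On $\{t<\tau\}$ let $\sigma=1\wedge\inf(\CC\cap[t,1))$. Since $Z$ is constant on $[t,\sigma)$, we have $R_t=\E[R_\sigma\mid\F_t]$. If $\sigma<1$ then $R_\sigma=0$. If $\sigma=1$ then $x_2=Z^2_t>y_*$, so Step~3 and \eqref{eq:obs} give $R_1=Q_1/x_1-1\ge0$. Thus $R\ge0$ on $[0,\tau]$.

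On $\CC$ we have $Q/Z^1=P/Z^2=t$, so It\^o's formula gives
\[
dR_t=\frac{dQ_t}{Z^1_t}-\frac{dP_t}{Z^2_t}-t\,d\log\frac{Z^1_t}{Z^2_t},\qquad t<1 .
\]
The last term is carried by $\{R=0\}$, and the local martingale part does not charge this set. By Tanaka's formula \cite[Chapter~VI.1]{RY}, $\int1_{\{R=0\}}dR$ is non-decreasing for a non-negative continuous semimartingale. Hence $Z^1/Z^2$ is non-increasing on $[0,\tau)$. On $\{x_2\le y_*\}$, inequality \eqref{eq:gap} would then give
\[
\eta\le Z^2_{\tau-}\Big(\frac{Z^1_{\tau-}}{Z^2_{\tau-}}-K\Big)\le y_*\Big(\frac{z_1}{z_2}-K\Big)=\frac{y_*}{\theta z_2}\,\eta<\eta .
\]

\emph{Step 5: conclusion.} By Steps 3 and 4, $Q=KP+\eta$ on $[0,1]$. If $\CC$ were empty, then $Q_1=Kz_2+\eta<z_1=x_1$, contrary to \eqref{eq:obs}. At the first point $\sigma$ of $\CC$ we have $Z_\sigma=z$, so $\sigma z_1=K\sigma z_2+\eta$ and $\sigma=\theta$. The initial values of $P$ and $Q$ are therefore $\theta z_2$ and $\theta z_1$.
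\end{proof}

\begin{remark}
The value $\theta$ increases with $z_2$, so Player~1 gains when competition becomes more likely. A larger $z_2$ makes Player~1 more likely to stop by time $1$. This benefits Player~2, who then learns of her defeat while the consolation is still available. She becomes more patient, and the race starts later. Consolation is introduced nowhere else in the construction.
\end{remark}

\subsection{Mixtures}

A \emph{mixture} starts with a lottery that selects one of finitely many games. In each game, the payoffs of each player are multiplied by a positive constant. Nobody stops during the lottery. So $U^i$ is a linear combination of the conditional mean values of the constituent games. Its coefficients, which we call \emph{weights}, are arbitrary positive numbers and can be chosen separately for the two players.

Let $u_1=2.3$ and $u_2=3$. Given a \emph{scale} $s>0$ and a parameter $a\in[0,2]$, put
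\[
\xi_i=\frac{\zeta-z_i}{s},\qquad f_1(\xi)=\xi_1-\xi_2+0.35,\qquad f_2(\xi)=\xi_1-a .
\]
The next game will confine $\xi_i$ to $[2,u_i]$, and the sign of $f_i$ will select an endpoint.

\begin{lemma}\label{lem:mix}
There are constants $\mu,C,\bar s>0$, depending only on $\zeta$ and $\lambda$, with the following property. For all $i$, $a$ and $s\le\bar s$ there is a mixture $\mathsf E_i(s,a)$, with payoffs bounded by $C$, in which:
\begin{enumerate}
\item[(a)] For all $z\in[1,\zeta]^2$ we have $U^j\ge1$, and $U^i\ge1+\mu$ if $\xi_i>u_i$.
\item[(b)] For $\xi\in[0,24]^2$ we have $U^j\le1+Cs$, and
\[
\begin{array}{ll}
U^i\ge1+\mu&\text{if }\xi_i>2\text{ and }f_i(\xi)\ge0.01,\\[2pt]
U^i\le1-\mu&\text{if }\xi_i<2,\text{ or if }\xi_i<u_i\text{ and }f_i(\xi)\le-0.01 .
\end{array}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bar\theta\in(x_*/\zeta,1)$. Take the race with $\eta=\nu s$ and $K=1-\eta/(\bar\theta\zeta)$, for which
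\[
\theta=\frac{\bar\theta}{1-\bar\theta(\xi_1-K\xi_2)/\nu}.
\]
Choose $\nu$ large and then $\bar s$ small. Then Proposition~\ref{prop:race} applies for all $\xi\in[0,24]^2$, and $\nu\bar\theta^{-2}U^i$ equals a constant plus $\xi_1-\xi_2$, up to an error of at most $0.002$. Give the race the weight $\nu\bar\theta^{-2}$ for Player~$i$.

Put $d=1-1/\zeta$. By Lemma~\ref{lem:thr}, the value of Player~$i$ in $\mathsf T_i(\zeta-us)$ is $1$ if $\xi_i>u$. For $\xi\in[0,24]^2$ it is $1-d+O(s)$ if $\xi_i<u$, and it lies between these two values if $\xi_i=u$.

If $i=2$, add the game $\mathsf T_2(\zeta-us)$ with $u$ drawn uniformly from $(2,3)$, with weight $1/d$. For $\xi_2\in[2,3]$ it contributes a constant plus $\xi_2+O(s)$. For either $i$, the contribution so far is $F+\tilde f(\xi)$ up to an error of $0.003$. Here $F>0$ is a constant, $|\tilde f|\le30$, and $\tilde f=f_i$ when $\xi_i\in[2,u_i]$.

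Next add $\mathsf T_i(\zeta-2s)$ and $\mathsf T_i(\zeta-u_is)$, each with weight $\Lambda/d$, where $\Lambda=F+100$. Finally add $\mathsf T_j(2)$ with weight $s$. With $F_0=2\Lambda/d-100$, the total for $\xi\in[0,24]^2$ is
\[
F_0+\tilde f(\xi)+\Lambda\big(1_{\{\xi_i>u_i\}}-1_{\{\xi_i<2\}}\big)
\]
up to an error of $0.005$. At $\xi_i=u_i$ or $\xi_i=2$, the corresponding indicator stands for some number in $[0,1]$. If $\xi_i>u_i$, then for every $z$ the total is at least $2\Lambda/d=F_0+100$. Dividing the weights of Player~$i$ by $F_0$, which is bounded uniformly in $s$ and $a$, gives the claims on $U^i$.

For Player~$j$, use the weight $1$ in $\mathsf T_j(2)$ and the weight $s$ in all other games. Since $z_j<2$, Lemma~\ref{lem:thr} gives the claims on $U^j$.
\end{proof}

\section{A game without equilibrium}\label{sec:none}

\begin{theorem}\label{thm:none}
Let $\kappa\in(0,1)$ and $r\ge0$. There are
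\begin{itemize}
\item a real-valued continuous process $S$, adapted to a one-dimensional Brownian motion, such that $X_t=(t,S_t)$ is strong Markov on a Borel set $\I\subset\R^2$, and
\item bounded continuous functions $g_i,h_i\ge0$ on $\I$ that vanish for large $t$, with $V^{g_i}$ and $V^{h_i}$ continuous and with
\[
h_1=0,\qquad h_2\le\kappa g_2,
\]
\end{itemize}
such that the game started from $X_0$ has no Nash equilibrium, for any $(p_1,p_2)\in(0,1)^2$ and any tie-breaking rule. This holds if the players observe only $X$. It also holds if they observe the driving Brownian motion together with finitely many independent Brownian motions.
\end{theorem}

The proof occupies the rest of the section. We put $\lambda=\kappa/2$, so that $h^2\le\kappa G^2$ in all the auxiliary games.

\subsection{Construction of the main line}

Fix $\zeta\in(1,2)$ and put $\zeta'=(1+\zeta)/2$. Choose $\delta>0$ with
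\begin{equation}\label{eq:delta}
(1-2\delta)\zeta>\zeta',\qquad(1-2\delta)\zeta'>1 .
\end{equation}
Let $\varepsilon\in(0,\bar s)$ satisfy $c_0:=\zeta-6\varepsilon>\zeta'$. Below, $C$ denotes constants that depend only on $\zeta$ and $\lambda$, and we take $\varepsilon$ so small that $C\varepsilon$ is small compared with $\delta$ and $\mu\delta$. Set
\[
\delta_k=4^{-k}\delta,\qquad\varepsilon_k=4^{-k}\varepsilon,\qquad b_k=(1-\delta_k)^2\ \ (k\ge1),\qquad b_0=0 .
\]

Fix dates $t_1>t_2>\dots$ with limit $t_\infty$. The \emph{main line} starts shortly before $t_\infty$, and both rewards rise linearly from $0$ to the value $1$ at $t_\infty$. \emph{Stage $k$} occupies $[t_{k+1},t_k]$, so the stages are played in decreasing order and there is no first stage.

Stage $k$ opens with a lottery for a fair sign $\omega_k$, during which both rewards equal $b_k$. The rest of the stage is divided into \emph{rounds}. Each round has a mover $i$ and a scale $s$:
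\[
\begin{array}{c|l|c}
\omega_k&\text{rounds }(i,s)\text{ in order of play}&a\\ \hline
+1&(2,\varepsilon_k),\ (1,\varepsilon_k),\ (2,2\varepsilon_k),\ (1,2\varepsilon_k)&1.05\\
-1&(2,2\varepsilon_k),\ (1,2\varepsilon_k)&0.55
\end{array}
\]
A round $(i,s)$ has three parts.
\begin{enumerate}
\item The reward $G^i$ has a peak, from $b_k$ up to $1$ and back, while $G^j=b_k$.
\item A lottery decides on an \emph{exit}, which has probability $\delta_k$. During it $G^1_t=G^2_t=(1-\delta_k)(1-\pi_t)$, where $\pi_t$ is the conditional probability of this exit.
\item If there is no exit, both rewards fall linearly from $1-\delta_k$ to $b_k$, or to $b_{k-1}$ in the last round of the stage.
\end{enumerate}
The exit probabilities add up to at most $2\delta$. By the Borel--Cantelli lemma there is a first exit if there is any. Let $\ex$ be the end of its lottery, with $\ex=t_1$ if there is none. After an exit in a round $(i,s)$, all payoffs are zero until $t_1$, and then $\mathsf E_i(s,a)$ is played. The process $Z$ does not move in between. All payoffs are continuous, also at $t_\infty$.

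If there is no exit, then at $t_1$ a mixture of $\mathsf T_1(c_0)$ and $\mathsf T_2(c_0)$ is played. The game $\mathsf T_i(c_0)$ has weight $\zeta$ for Player~$i$ and weight $\varepsilon$ for Player~$j$. By Lemma~\ref{lem:thr}, at the start of this \emph{final game},
\begin{equation}\label{eq:final}
N^i\ge\zeta,\qquad N^i\ge\zeta z_j\ \text{ if }z_i<c_0,\qquad N^i\le\zeta+C\varepsilon\ \text{ if }z_i>c_0 .
\end{equation}

\subsection{Equilibrium behaviour on the main line}

In this subsection and the next, we suppose that an equilibrium exists, that the main line is reached with positive probability, and that $Z=(\zeta,\zeta)$ at its start. We work on the event that it is reached.

\begin{lemma}\label{lem:apriori}
With $t_0=t_1$, we have
\begin{equation}\label{eq:apriori}
Z^i_{t_k\wedge\ex}\ge\zeta-6\varepsilon_k,\qquad i=1,2,\quad k\ge0 .
\end{equation}
Within the stages, each player stops only during his or her own peaks.
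\end{lemma}

\begin{proof}
\emph{The case $k=0$.} Let $q_t$ be the conditional probability that there is no exit at all. Up to $\ex$ we have $q_t\ge(1-2\delta)G^i_t$. We also have $N^i>0$, and $N^i\ge\zeta q$ by \eqref{eq:final}. So \eqref{eq:delta} gives $N^i>\zeta'G^i$ up to $\ex$.

Suppose that a unit below $\zeta'$ of each player stops by $\ex$. Player~$i$ can stop only when $Z^j_{t-}>\zeta'$. So these two units stop at the same time, and both processes jump below $\zeta'$ then. This contradicts Lemma~\ref{lem:mart}(iii). Hence $Z^1_{\ex}\vee Z^2_{\ex}\ge\zeta'$.

If a unit $\ell<\zeta'$ of Player~$i$ stops at $\tau\le\ex$, then $Z^i_{\ex}<c_0$ and $Z^j_{\ex}\ge\zeta'$. By \eqref{eq:final} and \eqref{eq:delta},
\[
N^i_\tau\ge\zeta\zeta'q_\tau>\zeta G^i_\tau ,
\]
which is impossible. Thus both $Z^i_{\ex}$ are at least $\zeta'$. The same inequality now applies to every unit $\ell<c_0$, which proves \eqref{eq:apriori} for $k=0$.

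Now let $k\ge1$ and assume \eqref{eq:apriori} for $k-1$. Thus $Z^1,Z^2\ge\zeta-24\varepsilon_k$ up to $t_{k-1}\wedge\ex$.

\emph{No stopping outside the peaks.} Suppose that a unit of Player~$i$ stops at a time $\tau\le\ex$ in stage $k$, outside the interior of that player's peaks. Let $\tau'$ be the earlier of $\ex$ and the player's next tip. By Lemma~\ref{lem:mart}(i), Lemma~\ref{lem:mix}(a) and \eqref{eq:final}, we have $N^i_{\tau'}\ge\zeta-24\varepsilon_k$, unless an exit results from a lottery in progress at $\tau$. With $\pi=0$ outside the exit lotteries, it follows that
\[
N^i_\tau\ge(\zeta-24\varepsilon_k)(1-\pi_\tau)>\zeta(1-\delta_k)(1-\pi_\tau)\ge\zeta G^i_\tau .
\]
Here $\pi_\tau<1$, because nobody stops for a zero reward. This is a contradiction.

\emph{No stopping ahead of a favourable exit.} Fix a round of Player~$i$ in stage $k$. Suppose that a unit stops at a time $\tau\le\ex$, no later than the end of the peak of this round. Suppose also that the following are known at $\tau$:
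\begin{itemize}
\item the round will be played unless there is an earlier exit;
\item every earlier exit gives $U^i\ge1$, and an exit in this round gives $U^i\ge1+\mu$.
\end{itemize}
The conditional probability of an exit in this round is at least $\delta_kq_\tau\ge\delta_kG^i_\tau/2$. Apply \eqref{eq:os} up to the earlier of $\ex$ and the player's first tip after this round. Since $G^i\le1$, we get the contradiction
\begin{equation}\label{eq:wait}
N^i_\tau\ge(\zeta-24\varepsilon_k)\big(1+\mu\delta_kG^i_\tau/2\big)>\zeta G^i_\tau .
\end{equation}

By Lemma~\ref{lem:mix}(a), this applies to every unit $\ell<\zeta-6\varepsilon_k$ and the last round of Player~$i$ in stage $k$. Such a unit therefore does not stop by the end of that round's peak. It does not stop later in the stage either, since the player has no further peak there. This proves \eqref{eq:apriori} for $k$.
\end{proof}

In a round of scale $s$, put $\xi=(\zeta-Z)/s$ componentwise. By Lemma~\ref{lem:apriori}, $\xi$ stays in $[0,24]^2$ during the round. Only the mover's coordinate changes, and only during the peak.

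\begin{proposition}\label{prop:round}
After the peak of a round with mover $i$ we have $\xi_i\in[2,u_i]$. More precisely:
\begin{enumerate}
\item[(i)] Player~2 moves to $\xi_2=2$ if $\xi_1\ge a+0.01$, and to $\xi_2=3$ if $\xi_1\le a-0.01$.
\item[(ii)] Player~1 moves to $\xi_1=2$ if $\xi_2=2$, and to $\xi_1=2.3$ if $\xi_2=3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u\in\{2,u_i\}$, and consider the bounds of Lemma~\ref{lem:mix} for an exit in this round, at the current value of $\xi_j$. It suffices to prove two claims.
\begin{enumerate}
\item[(A)] If they give $U^i\ge1+\mu$ whenever $\xi_i>u$, then $\xi_i\le u$ after the peak.
\item[(B)] If they give $U^i\le1-\mu$ whenever $\xi_i<u$, then $\xi_i\ge u$ at the tip.
\end{enumerate}

Let the round belong to stage $k$. At the start of the player's first round in this stage we have $\xi_i\le3/2$, by \eqref{eq:apriori} for $k+1$. By \eqref{eq:wait}, no unit $\ell<\zeta-us$ stops during the peak, which proves (A) for that round. In particular the round ends with $\xi_i\le3$. So a second round, whose scale is twice as large, also starts with $\xi_i\le3/2$, and (A) holds there too.

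We prove (B) by induction over the rounds, starting from the last round of stage~1. Suppose that a unit $\ell>\zeta-us$ has not stopped by the tip. If it stops during the rest of the peak, then $N^i<Z^j$ at that time. Otherwise $\xi_i<u$ at the end $\sigma$ of the peak, and an exit in this round gives $N^i\le(1-\mu)\zeta$.

If there is no exit in this round, there are two possibilities. The player may reach another peak. That round starts with $\xi_i\le3/2$ and, by induction, has $\xi_i\ge2$ at its tip. So some unit stops during that peak, and $N^i\le\zeta$ when it does. Alternatively, an exit in a round of the opponent, or the final game, comes first. Then $N^i\le\zeta+C\varepsilon_k$ by Lemma~\ref{lem:mix}(b), or by \eqref{eq:final} and \eqref{eq:apriori} for $k=1$.

In each case $Z^j$ has fallen by at most $24\varepsilon_k$ since $\sigma$, so $D^i$ has grown by at most $C\varepsilon_k$. Now \eqref{eq:os} gives
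\[
N^i_\sigma\le\zeta-\mu\zeta\delta_k+C\varepsilon_k<\zeta-24\varepsilon_k\le Z^j_\sigma .
\]
Since $Z^j$ is constant during the peak, it follows that $N^i<Z^j$ at the tip. This contradicts Lemma~\ref{lem:mart}(i).
\end{proof}

\subsection{Tsirelson's equation}\label{sec:tsi}

Let $\Omega_k$ be the event that the main line is reached and there is no exit by time $t_k$. On $\Omega_k$ put
\[
\beta_k=\frac{\zeta-Z^1_{t_k}}{2\varepsilon_k}\in[2,2.3].
\]
Call the values $2$ and $2.3$ \emph{extreme}. By Proposition~\ref{prop:round}, a pair of rounds of equal scale ends with $\xi_1=2$ if it starts with $\xi_1\ge a+0.01$. It ends with $\xi_1=2.3$ if it starts with $\xi_1\le a-0.01$.

If $\omega_k=+1$, stage $k$ has two pairs, and the first starts with $\xi_1=\beta_{k+1}/2$. If $\omega_k=-1$, it has one pair, which starts with $\xi_1=\beta_{k+1}/4$. Inserting the values of $a$, we find that on $\Omega_k$:
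\begin{itemize}
\item If $\beta_{k+1}$ is extreme, then so is $\beta_k$. They are equal if $\omega_k=+1$ and different if $\omega_k=-1$.
\item If $\beta_{k+1}\ge2.15$ and $\omega_k=+1$, or if $\beta_{k+1}\le2.15$ and $\omega_k=-1$, then $\beta_k$ is extreme.
\end{itemize}
Since $\omega_k$ is independent of $\F_{t_{k+1}}$, this gives
\[
\PP(\Omega_k,\ \beta_k\text{ is not extreme})\le\tfrac12\,\PP(\Omega_{k+1},\ \beta_{k+1}\text{ is not extreme}).
\]
By iteration, all these probabilities are zero.

On $\Omega_k$ let $\Sigma_k=-1$ if $\beta_k=2$ and $\Sigma_k=1$ if $\beta_k=2.3$. Let $\Sigma_k=0$ outside $\Omega_k$. Let $\tilde\omega_k=\omega_k$ if no lottery of stage $k$ gives an exit, and $\tilde\omega_k=0$ otherwise. Then
\begin{equation}\label{eq:tsi}
\Sigma_k=\tilde\omega_k\Sigma_{k+1},\qquad k\ge1 .
\end{equation}
Here $\Sigma_k$ is $\F_{t_k}$-measurable, $\tilde\omega_k$ depends only on the increments of $W$ in $[t_{k+1},t_k]$, and $|\E[\tilde\omega_k]|\le1/2$. Iterating \eqref{eq:tsi} therefore gives $\E[\Sigma_n\mid\F_{t_\infty}]=0$ for every $n$.

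Let $\mathcal G_n=\F_{t_\infty}\vee\sigma(W_t-W_{t_n}:t\ge t_n)$. By independence of increments,
\[
\E[\Sigma_1\mid\mathcal G_n]=\tilde\omega_1\cdots\tilde\omega_{n-1}\,\E[\Sigma_n\mid\F_{t_\infty}]=0 .
\]
Since $W$ is continuous at $t_\infty$, the $\sigma$-fields $\mathcal G_n$ increase to $\F_\infty$. Hence $\Sigma_1=0$ almost surely. But $|\Sigma_1|=1$ on $\Omega_1$, which has positive probability.

We conclude that no equilibrium reaches the main line with $Z=(\zeta,\zeta)$.

\subsection{Arbitrary priors}

Suppose that $Z^1_{0-},Z^2_{0-}>\zeta$. Before the main line we insert two preliminary rounds, first for Player~1 and then for Player~2. The round of Player~$i$ consists of a peak of height $\gamma_i$ for that player alone, followed by a lottery. With probability $1/2$ the lottery gives an exit to $\mathsf T_i(\zeta,v_i)$, which is played at $t_1$.

Let $C_i$ bound the payoffs that Player~$i$ can receive after this round if it has no exit. For $i=2$ and then for $i=1$, choose $v_i$ and $\gamma_i$ with
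\[
v_i/(2\zeta)+C_i<\gamma_i<v_i/2 .
\]
During the round $Z^j$ is constant and at least $\zeta$. By Lemma~\ref{lem:thr}, at the end of the peak
\[
N^i\ge v_iZ^j/2>\gamma_iZ^j\ \text{ if }Z^i<\zeta,\qquad
N^i\le v_i/2+C_iZ^j<\gamma_iZ^j\ \text{ if }Z^i>\zeta .
\]
By the first inequality, no unit below $\zeta$ stops during the peak. By the second, every unit above $\zeta$ stops by the tip, as in the proof of (B). So the main line is reached with probability $1/4$, and with $Z=(\zeta,\zeta)$. By Section~\ref{sec:tsi}, there is no equilibrium.

Now construct this game for each $\zeta_n=1+2^{-n}$, $n\ge1$, on a common time interval, and scale its payoffs to be at most $1$. Let an initial lottery select the $n$th game with probability $2^{-n}$. Nobody stops during this lottery. Given $p_1,p_2\in(0,1)$, choose $n$ with $\zeta_n<1/(1-p_i)$ for both $i$. The preceding argument applies on the event that this $n$ is selected. Hence the combined game has no equilibrium in the filtration $\mathbb F$.

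\subsection{The Markov state}\label{sec:markov}

We give the outcomes of each lottery distinct real labels, monotone in the Brownian increment, and affine in the outcome if that is uniform. During the lottery, $S_t$ is the conditional mean of the label. Before the lottery ends, this is a strictly monotone continuous function of the increment so far. Between lotteries, $S$ moves piecewise linearly.

The initial lottery has labels $10n$. Relative to $10n$, the later labels are as follows.
\begin{itemize}
\item The two preliminary exits have labels $4$ and $3$, and no exit has label $0$.
\item Stage $k$ starts at $0$, and its sign has label $\omega_k\delta_k$. The process returns to $0$ during the third part of the last round.
\item In a round of stage $k$, no exit has label $\omega_k\delta_k$ and an exit has label $\omega_ky$. Here $y\in(1,2)$ is a strictly decreasing function of the starting time of the round. The process moves to the mean of these two labels during the peak.
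\item After an exit, $S$ rests until $t_1$. Its possible values at $t_1$ are isolated points. We run the ensuing games in small disjoint intervals around them, with separated subintervals for the constituents of a mixture.
\end{itemize}
The label of an earlier exit lies outside the range of every later exit lottery. Hence $X_t=(t,S_t)$ determines the current payoffs and all that is needed to continue the construction. Let $\I$ be the set of its possible values. After any stopping time $\tau$, the path of $X$ is a fixed measurable function of $X_\tau$ and the later increments of $W$. Thus $X$ is strong Markov with respect to $\mathbb F$. In particular, martingales in the filtration of $X$ are $\mathbb F$-martingales. So Lemma~\ref{lem:mart}, and with it the whole proof, also covers players who observe only $X$.

The payoffs are continuous functions on $\I$. This needs checking only at the accumulation point $(t_\infty,0)$ of each main line. There it follows from $b_k\to1$ and $\pi_t\le|S_t|$, in relative coordinates.

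The single-player values are continuous too. This is clear on deterministic stretches. During a lottery each payoff is a martingale, so its value is the conditional mean of the value at the end of the lottery. As the state approaches a label at the end of a lottery, the conditional law of the outcome converges to the point mass there.

Finally, at $t_\infty$ the Snell envelopes are almost surely right-continuous. Each sign $\omega_k$ has probability $1/2$, so the convergence is uniform over the deterministic stretches of the main line in stage $k$ as $k\to\infty$. During a sign lottery the value is an average of two such values, and during an exit lottery it is within $\pi_t$ of one. This gives continuity at $(t_\infty,0)$.

Multiplying all payoffs by $e^{rt}$ gives the functions $g_i,h_i$ and completes the proof of Theorem~\ref{thm:none}.\qed

\section{A game with several equilibrium values}\label{sec:many}

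We now return to the one-dimensional, time-homogeneous setting of \cite{EW}. Let $X$ be a Brownian motion on $[0,\infty)$, absorbed at $0$, and let $r=0$ and $h_1=0$. The other payoffs are affine between consecutive integers. They take the values
\[
\begin{array}{c|cccccc}
x&1&2&3&4&5&6\\ \hline
g_1&0&0&29&0&50&0\\
g_2&14&24&0&42&0&79\\
h_2&0&0&0&40&0&0
\end{array}
\]
and vanish at all other integers.

\begin{theorem}\label{thm:many}
Let $x\in(2,3)$, $p_1\in[1/5,1)$ and $p_2\in[6/13,15/26]$. For every tie-breaking rule, this game has two Nash equilibria in pure stopping times. The values of the first exceed those of the second by
\[
(3-x)(15p_1-\tfrac12)>0\ \text{ for Player~1},\qquad(3-x)(3-5p_2)>0\ \text{ for Player~2}.
\]
\end{theorem}

\begin{proof}
The single-player values are the least concave majorants
\[
V^{g_1}(y)=10(y\wedge5),\qquad V^{g_2}(y)=\min\{14y,\,13y+1,\,79\},\qquad V^{h_2}(y)=10(y\wedge4).
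\]
For $b\in\{1,2\}$ let $\sigma$ be the exit time from $(b,3)$. If $X_\sigma=b$, then Player~2 stops at $\sigma$ and Player~1 stops at the next visit to $5$. If $X_\sigma=3$, then Player~1 stops at $\sigma$ and Player~2 stops at the next visit to $\{1,6\}$. Each player's reward vanishes where the opponent stops, so winning a tie is of no use.

For each player we exhibit a bounded continuous supermartingale that dominates the payoff from stopping. It will be a martingale up to the prescribed stopping time, and equal to the payoff there. Optional sampling then proves optimality.

For Player~1 put $q=1-p_1$. Once the stopping time of Player~2 has passed, use $qV^{g_1}(X)$. Before $\sigma$ use $w_1(X)$, where $w_1$ is affine with $w_1(b)=10qb$ and $w_1(3)=29$. In between, on $\{X_\sigma=3\}$, use the linear interpolation of
\[
(1,10q),\quad(3,29),\quad(5,50),\quad(6,50q).
\]
It dominates $g_1$, and it is concave because $q\le4/5$.

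For Player~2, once the stopping time of Player~1 has passed at the point $y$, use $(1-p_2)V^{g_2}(X)+p_2V^{h_2}(y)$. This starts from $40-10p_2$ if $y=3$, and from $66-26p_2$ if $y=5$. Before $\sigma$ use $w_2(X)$, where $w_2$ is affine with $w_2(b)=g_2(b)$ and $w_2(3)=40-10p_2$. For $b=1$ we have $w_2(2)=27-5p_2>24$, so $w_2\ge g_2$ on $[b,3]$ in both cases. In between, on $\{X_\sigma=b\}$, use the linear interpolation of
\[
(0,0),\quad(1,14),\quad(2,24),\quad(5,66-26p_2).
\]
It is concave because $p_2\ge6/13$, and it dominates $g_2$ because $p_2\le15/26$.

Both choices of $b$ thus give an equilibrium, with values $w_1(x)$ and $w_2(x)$. The differences between $b=1$ and $b=2$ are affine on $[2,3]$ and vanish at $3$. At $2$ they equal $15p_1-\frac12$ and $3-5p_2$.
\end{proof}

\begin{remark}
The two theorems limit what a variational formulation can achieve. By Theorem~\ref{thm:many}, a system that is satisfied by the values of every equilibrium cannot in general have a unique solution, even in the setting of \cite{EW}. By Theorem~\ref{thm:none}, once the data may depend on time, continuity and the condition $h_i\le\kappa g_i$ do not guarantee a solution from which an equilibrium can be built.

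Our non-existence proof uses the freedom to design a time-dependent state process. It does not decide whether an equilibrium always exists when $X$ is a regular one-dimensional diffusion and the payoffs are time-homogeneous, with $h_i\le\kappa g_i$ for some $\kappa<1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BM} C. Bobtcheff and T. Mariotti, \emph{Potential competition in preemption games}, Games Econom. Behav. \textbf{75} (2012), 53--66.

\bibitem{CO} S. Christensen and F. Oli\'u, \emph{Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping}, arXiv:2612.01589 (2026).

\bibitem{DK} M. H. A. Davis and I. Karatzas, \emph{A deterministic approach to optimal stopping}, in: Probability, Statistics and Optimisation, Wiley, 1994, 455--466.

\bibitem{DE} T. De Angelis and E. Ekstr\"om, \emph{Playing with ghosts in a Dynkin game}, Stochastic Process. Appl. \textbf{130} (2020), 6133--6156.

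\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski, \emph{On the value of non-Markovian Dynkin games with partial and asymmetric information}, Ann. Appl. Probab. \textbf{32} (2022), 1774--1813.

\bibitem{DPS} T. De Angelis, J. Palczewski and J. Smith, \emph{Martingale theory for Dynkin games with asymmetric information}, arXiv:2510.15616 (2025).

\bibitem{EW} E. Ekstr\"om and Y. Wang, \emph{Dynkin ghost games with asymmetry and consolation}, arXiv:2411.04802 (2024).

\bibitem{EK} N. El Karoui, \emph{Les aspects probabilistes du contr\^ole stochastique}, Lecture Notes in Math. \textbf{876}, Springer, 1981, 73--238.

\bibitem{HRR} C. Harris, P. Reny and A. Robson, \emph{The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization}, Econometrica \textbf{63} (1995), 507--544.

\bibitem{H} Z. Hellman, \emph{A game with no Bayesian approximate equilibria}, J. Econom. Theory \textbf{153} (2014), 138--151.

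\bibitem{LP} B. Lambrecht and W. Perraudin, \emph{Real options and preemption under incomplete information}, J. Econom. Dynam. Control \textbf{27} (2003), 619--643.

\bibitem{LS} R. Laraki and E. Solan, \emph{Equilibrium in two-player non-zero-sum Dynkin games in continuous time}, Stochastics \textbf{85} (2013), 997--1014.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous martingales and Brownian motion}, third ed., Springer, 1999.

\bibitem{SZ} L. K. Simon and W. R. Zame, \emph{Discontinuous games and endogenous sharing rules}, Econometrica \textbf{58} (1990), 861--872.

\bibitem{S} R. S. Simon, \emph{Games of incomplete information, ergodic theory, and the measurability of equilibria}, Israel J. Math. \textbf{138} (2003), 73--92.

\bibitem{T} B. S. Tsirelson, \emph{An example of a stochastic differential equation having no strong solution}, Theory Probab. Appl. \textbf{20} (1975), 416--418.

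\bibitem{Y} M. Yor, \emph{Tsirel'son's equation in discrete time}, Probab. Theory Related Fields \textbf{91} (1992), 135--152.

\end{thebibliography}

\end{document}
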